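# Space-Efficient Kernel Density Estimation from the Random Sampling Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Backurs, Indyk and Wagner (2019) proved that hashing-based kernel density estimation can be done in about as much space as uniform random sampling. The core of their proof is a second-moment calculation over pairs of points that collide with the query together.

We give a proof that does without this calculation. If the query's bins are sampled in proportion to their sizes, then each source of randomness contributes a sum of small independent terms, and the ordinary bound for random sampling applies. The proof also gives a stronger theorem: the dependence on the distortion $M$ of the hash family drops from $M^3$ to $M$ in space and preprocessing time, and to $M^2$ in query time.

## 1 Introduction

Let $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ be a kernel and let $X\subset\mathbb R^d$ be a dataset of $n$ points. Kernel density estimation asks us to preprocess $X$ so that, for a query $y$, we can quickly approximate

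$$\mathrm{KDE}_X(y)=\frac1n\sum_{x\in X}k(x,y).$$

When this value is at least $\tau$, a uniform sample of $O(1/(\tau\epsilon^2))$ points gives relative error $\epsilon$. Charikar and Siminelakis [CS17] used locality-sensitive hashing (LSH) to replace $1/\tau$ by $1/\sqrt\tau$ in the query time. Their *hashing-based estimators* (HBE) keep every point in many tables. Backurs, Indyk and Wagner [BIW19] removed this overhead by giving each table its own small sample of $X$.

Table 1: Bounds up to constant factors, for kernels that satisfy (1).

| Algorithm | Kernel evaluations per query | Stored entries |
|---|---|---|
| Random sampling | $1/(\tau\epsilon^2)$ | $1/(\tau\epsilon^2)$ |
| [CS17] | $M^3/(\sqrt\tau\epsilon^2)$ | $nM^3/(\sqrt\tau\epsilon^2)$ |
| [BIW19] | $M^3/(\sqrt\tau\epsilon^2)$ | $M^3/(\tau\epsilon^2)$ |
| This paper | $M^2/(\sqrt\tau\epsilon^2)$ | $M/(\tau\epsilon^2)$ |

**Our results.** We give a short proof of the following theorem. Replacing $M$ and $M^2$ by $M^3$ in its three bounds yields Theorem 1 of [BIW19]. Here $T_k$ and $T_H$ are the times to evaluate the kernel and a hash function, and $S_X$ and $S_H$ are the sizes of a point and a hash value.

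**Theorem 1.** *Suppose that $M\ge1$ and that a distribution $H$ over hash functions satisfies*

$$M^{-1}\sqrt{k(x,y)}\;\le\;\Pr_{h\sim H}[h(x)=h(y)]\;\le\;M\sqrt{k(x,y)}\qquad\text{for all }x,y\in\mathbb R^d.\tag{1}$$

*Then for every dataset $X$ and all $\tau,\epsilon\in(0,1)$ there is a randomized data structure such that:*

- *It is built in time $O\!\left(\frac{T_H M}{\tau\epsilon^2}\right)$.*
- *It occupies space $O\!\left(\frac{(S_X+S_H)M}{\tau\epsilon^2}\right)$.*
- *For each $y$ with $\mathrm{KDE}_X(y)\ge\tau$, it outputs in time $O\!\left(\frac{T_HM+T_kM^2}{\sqrt\tau\,\epsilon^2}\right)$ a number that lies in $(1\pm\epsilon)\mathrm{KDE}_X(y)$ with probability at least $3/4$.*

**Our techniques.** The estimators of [CS17, BIW19] draw one point from each of the query's bins and weight it by the size of that bin. A single draw from a crowded bin can then far exceed the value being estimated, and the analysis has to show that this is rare. In [BIW19] this is done by expanding the second moment over pairs of data points, separating the diagonal, and bounding the probability that both points of a pair are stored and collide with $y$.

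We avoid the large terms altogether, by drawing more points from larger bins. We then reveal the randomness in three steps: the hash functions, the stored points, and the query's draws. Each step estimates the outcome of the previous one, without bias, by a sum of independent nonnegative terms. It only remains to check that these terms are small, and the same upper bound works in all three steps. No pairs of data points appear, and the only variance bound used is the one behind the first row of Table 1.

### 1.1 Related work

The closest work is [BIW19], whose proof adapts that of [CS17]. We know of no other proof of their theorem. We keep their idea of subsampling each table independently. Dividing a kernel value by its collision probability is Horvitz–Thompson weighting [HT52], which was brought to LSH in [CS17, SS17].

Proportional allocation is classical in survey sampling [Coc77]. For LSH, Wu, Charikar and Natchu [WCN18] sample uniformly from the pooled bins of all tables, which gives such an allocation in expectation. They also separate the error due to hashing from the error due to sampling, through a variable analogous to our $Y_1$ below. They study range counting with tables that hold the whole dataset, and they bound both errors through pairwise collision probabilities. Our contribution is the observation that under (1), bounds on individual terms are enough, even for subsampled tables.

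Charikar, Kapralov, Nouri and Siminelakis [CKNS20] obtain better exponents of $1/\tau$ for radial kernels such as the Gaussian. They use a multi-scale near neighbor construction, under hypotheses different from (1).

## 2 Preliminaries

**Random sampling.** The following bound is the standard analysis of uniform sampling.

**Lemma 2.** *If $Y$ is a sum of independent random variables with values in $[0,b]$, then for every $t>0$,*

$$\Pr\big[\,|Y-\mathbb EY|>t\,\big]\le \frac{b\,\mathbb EY}{t^2}.$$

*Proof.* Each term $U$ satisfies $\operatorname{Var}U\le\mathbb EU^2\le b\,\mathbb EU$. Sum over the terms and apply Chebyshev's inequality. $\square$

**LSHable kernels.** Fix a query $y$. Write $\mu=\mathrm{KDE}_X(y)$ and

$$p(x)=\Pr_{h\sim H}[h(x)=h(y)],\qquad w(x)=k(x,y)/p(x).$$

If $p(x)=0$, then $k(x,y)=0$ by (1), and we set $w(x)=0$. By (1), both $p(x)$ and $w(x)$ are at most $M\sqrt{k(x,y)}$. Let $\operatorname{avg}$ denote the average over $X$. Since $k\le1$ and the square root is concave,

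$$w\le M,\qquad \operatorname{avg}(w)\le M\sqrt\mu,\qquad \operatorname{avg}(p)\le M\sqrt\mu.\tag{2}$$

**Cost model.** We count costs as [BIW19] do. Arithmetic and random choices take constant time, locating a bin takes time $O(T_H)$, and the descriptions of the hash functions are not charged. Their algorithm evaluates $w(x)$ at cost $O(T_k)$, and so does ours. Appendix B, which is not needed for Theorem 1, treats the case where $p(x)$ cannot be computed.

## 3 The Data Structure

In [BIW19], a table holds about $1/\sqrt\tau$ random points, and a query draws one point from its bin in each table. Our tables are the same, except that their size is fixed. The query first adds up the sizes of its bins, and then divides a budget of $R$ draws among them. The parameters are

$$L=\left\lceil\frac{180M}{\sqrt\tau\,\epsilon^2}\right\rceil,\qquad m=\left\lceil\frac1{\sqrt\tau}\right\rceil,\qquad R=10ML.$$

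All draws below are uniform, independent and with replacement. Bins are arrays, and repeated points are kept as separate entries.

---

**Algorithm 1: HBE with proportional allocation**

**Preprocessing.** For $j=1,\dots,L$:

1. Choose an independent $h_j\sim H$, and draw $x_{j1},\dots,x_{jm}$ from $X$.
2. Put each $x_{ji}$ in bin $h_j(x_{ji})$ of table $j$.

**Query $y$.**

1. Let $B_j$ be bin $h_j(y)$ of table $j$, and let $s=\sum_j|B_j|$.
2. From each nonempty $B_j$, draw $r_j=\lceil R|B_j|/s\rceil$ entries.
3. Give each entry $z$ drawn from $B_j$ the score $\dfrac{|B_j|}{r_j}\cdot\dfrac{w(z)}{Lm}$. Return the sum of the scores, which is $0$ if $s=0$.

---

Appendix A proves that this algorithm satisfies Theorem 1.

**Example.** To illustrate the role of the allocation, take $M=1$ and constant $\epsilon$. Let a $\tau$ fraction of the data have kernel value $1$, and let the rest form a tight cluster with kernel value $\tau$. Then $\mu\approx\tau$. In a constant number of tables, on average, the whole cluster lands in the query's bin. With one draw per bin, a close point drawn from such a bin would score about $1/L\approx\sqrt\tau$, far above $\mu$. In Algorithm 1 we typically have $s=O(R)$, and then every possible score is $O(1/(Lm))=O(\tau)$.

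## A Proof of Theorem 1

Fix $y$ with $\mu\ge\tau$, and put $b=M\sqrt\mu/L$. Let $w_j(x)$ equal $w(x)$ if $h_j(x)=h_j(y)$, and $0$ otherwise, so that $\mathbb E\,w_j(x)=k(x,y)$. Define

$$Y_1=\sum_{j}\frac{\operatorname{avg}(w_j)}{L},\qquad Y_2=\sum_{j,i}\frac{w_j(x_{ji})}{Lm}=\sum_j\sum_{z\in B_j}\frac{w(z)}{Lm},$$

and let $Y_3$ be the output. Call the tables *good* if $s\le10LmM\sqrt\mu$. Since $\mathbb Es=Lm\operatorname{avg}(p)$, Markov's inequality and (2) show that they are good with probability at least $9/10$.

Using (2), we check the hypothesis of Lemma 2 three times.

1. *The hash functions.* The terms of $Y_1$ are independent, and $Y_1$ has mean $\mu$. Each term is at most $\operatorname{avg}(w)/L\le b$.

2. *The stored points.* Given the hash functions, the $Lm$ terms of $Y_2$ are independent, and $Y_2$ has mean $Y_1$. Each term is at most $M/(Lm)\le M\sqrt\tau/L\le b$.

3. *The query's draws.* Given good tables, the scores are independent, and their sum $Y_3$ has mean $Y_2$. Each score is at most $\frac sR\cdot\frac M{Lm}\le b$.

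Apply Lemma 2 in each step with $t=\epsilon\mu/3$, and average over the conditioning. The variables $Y_1,Y_2$ are nonnegative and have mean $\mu$. Hence each of the events

$$\{|Y_1-\mu|>t\},\qquad\{|Y_2-Y_1|>t\},\qquad\{\text{the tables are good and }|Y_3-Y_2|>t\}$$

has probability at most

$$\frac{b\mu}{t^2}=\frac{9M}{L\sqrt\mu\,\epsilon^2}\le\frac1{20}.$$

So $|Y_3-\mu|\le3t=\epsilon\mu$ with probability at least $\frac9{10}-\frac3{20}=\frac34$.

**Preprocessing time.** The algorithm computes $Lm=O(M/(\tau\epsilon^2))$ hash values, at cost $O(T_H)$ each.

**Space usage.** The tables hold $Lm$ entries, of size $O(S_X+S_H)$ each.

**Query time.** A query locates $L=O(M/(\sqrt\tau\epsilon^2))$ bins, at cost $O(T_H)$ each. It scores $\sum_jr_j\le R+L=O(M^2/(\sqrt\tau\epsilon^2))$ entries, at cost $O(T_k)$ each. $\square$

## B Unknown Collision Probabilities

Algorithm 1 divides by $p(x)$, as does the algorithm of [BIW19]. This can be avoided if a fresh $h\sim H$ can be generated in time $O(T_H)$. We use the familiar estimate of an inverse probability by a waiting time (see, e.g., [NB13]).

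**Proposition 3.** *Under this assumption, Theorem 1 holds without access to $p$, with success probability $2/3$ and query time $O\!\left(\frac{T_HM^3+T_kM^2}{\sqrt\tau\,\epsilon^2}\right)$.*

*Proof.* For a drawn entry $z$, abbreviate $k=k(z,y)$ and $p=p(z)$. Independently for each draw, replace $w(z)$ in the score by the following variable $W$. With probability $1-\sqrt k$, set $W=0$. Otherwise, try fresh hash functions until one satisfies $h(z)=h(y)$, and set $W=G\sqrt k$, where $G$ is the number of trials.

If $k=0$, then $W=0=w(z)$ and there are no trials. If $k>0$, then $\mathbb EG=1/p$ and $\mathbb EG^2\le2/p^2$. The expected number of trials is therefore $\sqrt k/p\le M$, and

$$\mathbb EW=k/p=w(z),\qquad \mathbb EW^2\le 2k^{3/2}/p^2\le2M\,w(z).$$

Thus, given good tables, the scores remain independent with the same means, and each score $U$ satisfies $\mathbb EU^2\le2b\,\mathbb EU$. The proof of Lemma 2 applies with $2b$ in place of $b$, so the third event in Appendix A has probability at most $1/10$.

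Abort the query if the total number of trials exceeds $30M(R+L)=O(M^3/(\sqrt\tau\epsilon^2))$. By Markov's inequality, this happens with probability at most $1/30$. The total failure probability is at most $\frac1{10}+\frac1{20}+\frac1{20}+\frac1{10}+\frac1{30}=\frac13$. $\square$
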